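# Tracking Significant Switches: A Characterization for Arbitrary Feedback and the Minimax Rates in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Significant switches count only those changes of an environment after which no action is still safe to play. In dueling bandits they can be tracked under two transitivity assumptions, and they cannot be tracked for general Condorcet preferences. We locate the boundary for every problem with finitely many actions and observations. A class of models admits dynamic regret $T^{o(1)}\sqrt{(\tilde S+1)T}$, for an unknown number $\tilde S$ of significant switches, if and only if its *stationary* mixtures can be learned up to a subpolynomial *multiplicative* factor. The class need not be convex, and losses need not be observed. The overhead of this reduction cannot be made polylogarithmic.

For $K$-armed dueling bandits we also determine the minimax regret of every preference class that is closed under copying arms. It is $\tilde\Theta\big(T\,\omega(\sqrt{K(\tilde S+1)/T})\big)$ for an explicit modulus $\omega$, and every exponent of $T$ between $1/2$ and $1$ occurs. For fixed $K$, this rate is attained without knowing $\tilde S$.

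## 1 Introduction

In a multi-armed bandit, the learner sees the loss of each action it takes. In preference-based learning it does not. A dueling bandit only reports which of two arms won, and a recommender system may only see which of several items was chosen. When preferences also change over time, the learner has to notice that it is doing badly without ever measuring its own performance.

Many changes are harmless. Suk and Kpotufe [20] therefore proposed to count a switch only when every arm has accumulated large regret. Kleine Buening and Saha [12] brought this notion to dueling bandits. They obtained regret $\tilde O(K\sqrt{\tilde ST})$ under strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). They asked what is possible without these assumptions, and with subsetwise feedback. Suk and Agarwal [18] improved the factor $K$ to $\sqrt K$ and showed that neither assumption suffices alone.

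These results settle a few named classes under one kind of feedback. They leave open what separates the possible cases from the impossible ones.

> **Q.1:** *For which classes of models, and which kinds of feedback, can significant switches be tracked adaptively?*

The known dueling bandit rates are also extreme: either $\sqrt T$ or linear.

> **Q.2:** *What is the optimal dynamic regret for a given class of preference matrices?*

### 1.1 Our Contributions

- **A Reduction to Stationary Learning (towards Q.1).** Suppose that stationary mixtures of the models can be learned up to a constant factor. Then one algorithm competes with every action sequence, whatever its number of switches, up to a factor $T^{o(1)}$ (Theorem 3.1). The feedback is arbitrary, and the dependence on the number of actions is logarithmic.

- **A Necessary and Sufficient Condition (Q.1).** The reduction has a converse, which gives a characterization of the trackable classes (Theorem 3.2). An overhead of $\exp(\Omega(\sqrt{\log T}))$ is unavoidable in general (Proposition 3.3).

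- **Subsetwise and Contextual Feedback.** The reduction gives adaptive tracking of significant switches for contextual Plackett–Luce choice models (Corollary 3.4).

- **Minimax Rates for Dueling Bandits (Q.2).** One concave function of a closed preference class determines its minimax regret up to logarithmic factors (Theorem 5.1). An explicit adaptive algorithm loses at most a further factor $\sqrt K$.

### 1.2 Related Works

Random replays for unknown non-stationarity were developed in [4, 1, 20] and carried over to dueling bandits in [12, 18, 19]. Saha and Gupta [17] treat a known number of switches by sparring [2, 8]. The reduction of Wei and Luo [21] needs observed rewards and an optimistic base algorithm, and it charges for harmless changes too.

Zhang [22] recently obtained near-optimal switching regret in oblivious adversarial bandits without knowing the number of switches. This is impossible against adaptive adversaries [14]. We share his architecture of a slow main learner, random dyadic tests and doubling. His doubling rule uses observed improvements in loss, which our learner cannot see.

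Convex hulls govern *additive static* regret in adversarial decision making [10, 13, 7]. In particular, Lattimore [13] showed that stationary environments determine the regret exponent in partial monitoring. For preference models, additive regret on the convex hull can be linear (Example 2.3), so these results do not answer Q.1.

We use minimax duality with an information-theoretic analysis, as in [16, 6, 15]. Lemma 4.1 is a multiplicative form of a bound on the decision-estimation coefficient [9]. Its averaging step follows the classical treatment of approximately convex functions [11].

## 2 Problem Setting

There is a finite action set $\mathcal A$ and a finite observation set. A *model* $M$ consists of losses $\ell_M(a)\in[0,1]$ and observation laws $\Phi_M(\cdot\mid a)$. The learner knows the horizon $T\ge2$ and a class $\mathcal C$ of models. An oblivious adversary fixes $M_1,\dots,M_T\in\mathcal C$.

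In round $t$, the learner picks $a_t$ and sees only a sample from $\Phi_{M_t}(\cdot\mid a_t)$. Losses represent instantaneous regrets. Writing $\ell_t=\ell_{M_t}$, the *dynamic regret* is
$$\mathrm{DR}(T)=\mathbb E\sum_{t=1}^T\ell_t(a_t).$$

**Dueling Bandits.** Let $P$ be a $K\times K$ preference matrix with Condorcet winner $a^*$. Put $\delta(a,b)=P(a,b)-\frac12$ and $\Delta(a)=\delta(a^*,a)$. An action is a pair $(a,b)$, with loss $(\Delta(a)+\Delta(b))/2$ and observation $\mathrm{Ber}(P(a,b))$. We also admit the *indifference matrix*, for which $\delta\equiv0$ and $\Delta\equiv0$.

### 2.1 Measure of Non-Stationarity

Fix a constant $K\ge2$. In dueling bandits it is the number of arms.

**Definition 2.1 (Significant Switches).** An action $a$ is *safe* on an interval $I$ if $\sum_{t\in J}\ell_t(a)<\sqrt{K(|J|-1)}$ for all subintervals $J\subseteq I$ with $|J|\ge2$. Let $\tilde S+1$ be the least number of intervals, called *phases*, that partition $[T]$ and each have a safe action.

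This is the convention of [18]. Its number of phases is within a factor two of that in [12]. The sequence $u_t$ of safe actions switches at most $\tilde S$ times, and by Cauchy–Schwarz
$$\sum_{t=1}^T\ell_t(u_t)\le\sqrt{K(\tilde S+1)T}.\tag{1}$$

We call $\mathcal C$ *trackable* if for every $\eta>0$ there is a constant $c$ such that, for every $T$, some algorithm has $\mathrm{DR}(T)\le cT^\eta\sqrt{(\tilde S+1)T}$ on all sequences from $\mathcal C$.

### 2.2 Learning Stationary Mixtures

Let $\mathcal M$ be the convex hull of $\mathcal C$, where losses and observation laws are mixed with the same weights. Extend $\ell_M$ linearly to distributions on $\mathcal A$. The function $V(M)=\min_a\ell_M(a)$ is concave. It can be positive on mixtures even if it vanishes on $\mathcal C$.

**Definition 2.2 (Learnability).** Let $\kappa,d\ge1$. The class $\mathcal C$ is *$(\kappa,d)$-learnable* if, for each $n\le T$, some algorithm satisfies
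$$\mathbb E\,\frac1n\sum_{t=1}^n\ell_M(a_t)\le\kappa\Big(V(M)+\sqrt{d/n}\Big)$$
on every stationary model $M\in\mathcal M$.

The factor in front of $V(M)$ matters even for the simplest preference model.

**Example 2.3.** Take two arms with a logistic link, and let the loss be the utility gap. Mix the utility differences $1$ and $-\frac12$ so that the duel is a fair coin. The link is strictly concave on the positive axis, so the first arm has the larger mean utility. The mirrored mixture gives identical observations and has the other arm as its best. Hence no algorithm has average loss $V(M)+o(1)$ on both. The proof of Corollary 3.4 shows that this class is nevertheless learnable with constant $\kappa$.

## 3 Proposed Algorithm: Posterior Replay

We first describe a strategy for a learner who is given a finitely supported prior on the *environment* $(M_t,u_t)_{t\le T}$. Here $u_1,\dots,u_T$ is a comparator sequence with $S$ switches. The minimax theorem will remove the prior. Set
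$$\Lambda=\ln(2|\mathcal A|T),\qquad \varepsilon_j=\sqrt{2^jd\Lambda/T},\qquad W=\lceil\log_2(S+1)\rceil,\qquad \bar\jmath=\lceil\log_2T\rceil .$$
A learner who knew the *level* $W$ could afford to spend $\varepsilon_W$ per round on exploration.

**Episodes and Tracks.** The strategy runs episodes $i=0,1,\dots,\bar\jmath$. Within an episode, all probabilities are conditional on the history before it. Episode $i$ has a *main learner* and one *track* $\nu=(j,m)$ for each level $i<j\le\bar\jmath$ and each $m\in\{1,2,4,\dots,2^{\bar\jmath}\}$. The *blocks* of this track are the dyadic intervals $\{rm+1,\dots,(r+1)m\}$. Put
$$\rho_j=\varepsilon_i/\varepsilon_j,\qquad\theta_j=\rho_j/G,$$
where $G\ge1$ is fixed in Section 4.1.

**Information.** The *public history* $\mathcal G_t$ at the start of round $t$ records who owned each earlier round, the main learner's actions and observations, and whether the episode is still running. Each track also keeps a private record of its actions and observations in its current block. Let $\mathcal F^\nu_t$ consist of $\mathcal G_t$ and this record. Define
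$$\bar M_t=\mathbb E[M_t\mid\mathcal G_t],\qquad A^\nu_t=\mathbb E[M_t\mid\mathcal F^\nu_t].$$
The exploration rule $p_\varepsilon$ below comes from Lemma 4.1. The rule $\pi_\varepsilon$ comes from Lemma 4.2, applied to the law of $A_t^\nu$ given $\mathcal G_t$.

> **Algorithm 1: Posterior Replay, episode $i$**
>
> 1. For each track $\nu=(j,m)$ and each of its blocks $I$, draw an independent coin $\xi_{\nu,I}\sim\mathrm{Ber}(\rho_j)$.
> 2. At the start of round $t$, track $\nu$ raises an *alarm* in its current block if $\mathbb P(W=j\mid\mathcal F_t^\nu)>\theta_j$.
> 3. Draw the owner of round $t$ uniformly among the main learner and the tracks.
>    - The main learner plays from $p_{\varepsilon_i}(\bar M_t)$.
>    - A track whose current coin is $1$ plays from $\pi_{\varepsilon_j}(A_t^\nu)$ and updates its record.
>    - A track whose current coin is $0$ plays a minimizer of $\ell_{\bar M_t}$ and discards the observation.
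> 4. When a block with coin $1$ and an alarm is over, start episode $i+1$.

**Virtual Records.** To define these conditional expectations, we let a track keep a record also when its coin is $0$. It then draws a fictitious action by the same rule, and a fictitious observation from $M_t$. Virtual records can raise alarms but never affect play, so the strategy is implementable. All quantities are defined by induction on $t$. Because the adversary is oblivious, we have the following property.

> **(I)** The coin $\xi_{\nu,I}$ is independent of the environment, the public history and all records, jointly, up to and including the last round of $I$.

### 3.1 Main Result

**Theorem 3.1 (Reduction).** *There is an absolute constant $c$ with the following property. Let $\mathcal C$ be $(\kappa,d)$-learnable and let $D\ge1$ be an integer. Then a single algorithm satisfies*
$$\mathrm{DR}(T)\le(2\kappa)^{cD^4}(T\Lambda)^{c/D}\ln^c(2T)\left(\sum_{t=1}^T\ell_t(u_t)+\sqrt{d\Lambda(S+1)T}\right)$$
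*for all $M_1,\dots,M_T\in\mathcal C$, all $S$, and all $u_1,\dots,u_T\in\mathcal A$ with $S$ switches.*

For constant $\kappa$, the choice $D=\lceil\ln^{1/5}(T\Lambda)\rceil$ makes the leading factor $\exp(O(\ln^{4/5}(T\Lambda)))$. By (1), the theorem then bounds the regret in terms of significant switches. Its hypothesis is also necessary.

**Theorem 3.2 (Characterization).** *A class $\mathcal C$ is trackable if and only if the following holds. For every $\eta>0$ there is a constant $c$ such that, for every $n$, some $n$-round algorithm has expected average loss at most $cn^\eta(V(M)+n^{-1/2})$ on every stationary $M\in\mathcal M$.*

The leading factor in Theorem 3.1 cannot be replaced by a polynomial in $\kappa$ and $\Lambda$, even if $S$ is known.

**Proposition 3.3 (The Overhead Is Superpolylogarithmic).** *For infinitely many $T$ there is an $(O(\log T),1)$-learnable class of two models, with $O(\sqrt{\log T})$ actions, for which the following holds. Every algorithm has*
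$$\mathrm{DR}(T)\ge\tfrac18\,2^{\sqrt{\log_2T}/4}\sqrt T$$
*on some sequence that has a zero-loss comparator with at most two switches.*

As an application, consider *contextual Plackett–Luce feedback*. A model specifies a distribution on a finite set of contexts $x$, and utilities $\vartheta(x,a)\in[0,1]$ for $K$ arms. The learner fills $m\ge2$ slots using policies from a finite class $\Pi$, where $|\Pi|\ge2$ and repetitions are allowed. It sees the context and one winning slot, drawn with probability proportional to $e^{\vartheta(x,a)}$. The loss is the expected utility gap to the best arm, averaged over the slots.

**Corollary 3.4 (Subsetwise Feedback).** *If $m\ln|\Pi|\le T$, one algorithm for this problem has, without knowing $\tilde S$,*
$$\mathrm{DR}(T)\le T^{o(1)}m^{3/2}\ln|\Pi|\,\sqrt{K(\tilde S+1)T}.$$

We prove Theorem 3.1 next. The other three statements are proved in Appendix A.

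## 4 Regret Analysis of Posterior Replay

**Challenges under Arbitrary Feedback.** A replay usually shows that the main learner is doing badly by finding a measurably better action. Here no such measurement need exist. All we have is a stationary algorithm, and each use of it costs a factor $\kappa$. An induction over $\log T$ scales would therefore lose a power of $T$.

**Key Ideas.** A replay only monitors the posterior probability of a high level. If this probability stays small, we show that the level contributes little to the posterior loss. If it becomes large, the alarm ends the episode with probability $\rho_j$, so this cannot happen often. To limit the compounding of $\kappa$, every induction takes few, large steps of ratio
$$k=\lceil(T\Lambda)^{1/D}\rceil\ge2 .$$

We write $\Gamma$ for factors of size at most $(2\kappa)^{cD^4}(k\ln 2T)^c$, with $c$ absolute, and $x\lesssim y$ for $x\le\Gamma y$. Set $\beta_0=(9\kappa)^D$ and $\beta=\beta_0^{D+1}$. For a distribution $p$ on $\mathcal A$, let
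$$H_p(M,M')=\sum_ap(a)\cdot\tfrac12\sum_o\Big(\sqrt{\Phi_M(o\mid a)}-\sqrt{\Phi_{M'}(o\mid a)}\Big)^2 .$$
This is linear in $p$, symmetric and jointly convex in the models, and at most the corresponding average KL divergence. All random models below take finitely many values in $\mathcal M$.

The following two lemmas concern a single round. They assume $(\kappa,d)$-learnability and are proved in Appendix A.

**Lemma 4.1 (Robust Actions).** *For $C\in\mathcal M$ and $\varepsilon\ge\sqrt{d/T}$, there are distributions $p=p_\varepsilon(C)$ and $q=q_\varepsilon(C)$ such that $\ell_C(p)\lesssim V(C)+\varepsilon$ and, for all $M\in\mathcal M$,*
$$\ell_M(q)\le\beta V(M)+\tfrac12V(C)+\Gamma\Big(\varepsilon+\frac d\varepsilon H_p(C,M)\Big).$$

**Lemma 4.2 (Transfer).** *Let $A$ be a random model with mean $\bar A$, and let $\varepsilon\ge\sqrt{d/T}$. There is a map $\pi=\pi_\varepsilon$ from models to action distributions with $\mathbb E\,\ell_A(\pi(A))\lesssim V(\bar A)+\varepsilon$ such that, for every random model $A'$ coupled with $A$,*
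$$\mathbb E\,\ell_{A'}(q_\varepsilon(\bar A))\lesssim\mathbb EV(A')+V(\bar A)+\varepsilon+\frac d\varepsilon\,\mathbb EH_{\pi(A)}(A,A').$$

In Lemma 4.2, the exploration $\pi(A)$ uses a replay's private knowledge $A$, but the action $q_\varepsilon(\bar A)$ does not. This lets a replay that was never carried out control the loss of a public action.

### 4.1 Proof of Theorem 3.1

Fix a prior and an episode $i$, and condition on the history before that episode. The number $Q$ of possible owners is at most $(\bar\jmath+1)^2$.

**Labels.** Split each maximal interval on which $u_t$ is constant into maximal dyadic intervals, called *pieces*. There are at most $2^{W+1}$ pieces of each length. For a block $I$ of track $\nu=(j,m)$, let $Z_{\nu,I}$ be the comparator's action on $I$ if $W=j$ and $I$ is a piece. Otherwise let $Z_{\nu,I}=\bot$.

If $W\le i$, all pieces are *exposed* from the outset. If $W=j>i$, a piece $I$ is exposed from the round in which track $(j,|I|)$ first raises an alarm in $I$, real or virtual. Let $Y_t$ be the action $u_t$ if the piece containing $t$ is exposed in round $t$. Otherwise let $Y_t$ be the level $W$.

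**Bounding One Round.** Condition on $\mathcal G_t$, with the episode still running. Write $v=V(\bar M_t)$ and $x=\mathbb E\,\ell_t(u_t)$, and put
$$M^Y=\mathbb E[M_t\mid\mathcal G_t,Y_t],\qquad h_t^0=\mathbb EH_{p_{\varepsilon_i}(\bar M_t)}(\bar M_t,M^Y).$$
Apply Lemma 4.1 with $C=\bar M_t$ and $M=M^Y$, and average. The left side becomes $\ell_{\bar M_t}(q)\ge v$. Absorbing the term $v/2$ gives
$$v\lesssim\mathbb EV(M^Y)+\varepsilon_i+\frac d{\varepsilon_i}h_t^0 .\tag{2}$$

For each track $\nu=(j,m)$ with current block $I$, let $U_\nu$ be the event that $Z_{\nu,I}\ne\bot$ and $\nu$ has raised no alarm in $I$ so far. These events partition the event that $Y_t$ is a level. Put $q_j=q_{\varepsilon_j}(\bar M_t)$. Bound $V(M^Y)$ by the loss of $Y_t$ when $Y_t$ is an action, and by the loss of $q_j$ when $Y_t=j$. Then
$$\mathbb EV(M^Y)\le x+\sum_{\nu=(j,m)}\mathbb E[\mathbf 1_{U_\nu}\ell_t(q_j)].\tag{3}$$

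Fix $\nu$, and abbreviate $A=A_t^\nu$, $Z=Z_{\nu,I}$ and $\pi=\pi_{\varepsilon_j}$. Put
$$A_z=\mathbb E[M_t\mid\mathcal F_t^\nu,Z=z],\qquad h_t^\nu=\mathbb EH_{\pi(A)}(A,A_Z).$$
Define a random model $A'$ given $\mathcal F_t^\nu$ as follows. If there has been no alarm, let $A'=A_u$ with probability $\mathbb P(Z=u\mid\mathcal F_t^\nu)/\theta_j$, for each action $u$. These probabilities sum to at most one, since $Z\neq\bot$ implies $W=j$. In all remaining cases let $A'=A$.

Losses are nonnegative, $V(A_u)\le\ell_{A_u}(u)$, and $\mathbb EV(A)\le v$. Hence
$$\mathbb E[\mathbf 1_{U_\nu}\ell_t(q_j)]\le\theta_j\mathbb E\,\ell_{A'}(q_j),\qquad\theta_j\mathbb EV(A')\le x+\theta_jv,\qquad\theta_j\mathbb EH_{\pi(A)}(A,A')\le h_t^\nu .$$
Since $\theta_j\le1/G$ and $\theta_j\varepsilon_j\le\varepsilon_i$, Lemma 4.2 gives
$$\mathbb E[\mathbf 1_{U_\nu}\ell_t(q_j)]\lesssim x+\frac vG+\varepsilon_i+\frac d{\varepsilon_j}h_t^\nu .$$
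Insert this into (3) and (2). The coefficient of $v$ on the right is $\Gamma_0/G$, where $\Gamma_0\lesssim1$ does not depend on $G$. We choose $G=2\max\{\Gamma_0,1\}$ and absorb this term.

By (I) and the cost bounds in the two lemmas, the expected loss of the action actually played is $\lesssim v+\varepsilon_i$. Here we use $\rho_j\varepsilon_j=\varepsilon_i$. Therefore
$$\mathbb E[\ell_t(a_t)\mid\mathcal G_t]\lesssim\mathbb E[\ell_t(u_t)\mid\mathcal G_t]+\varepsilon_i+\frac d{\varepsilon_i}h_t^0+\sum_{\nu=(j,m)}\frac d{\varepsilon_j}h_t^\nu .\tag{4}$$

**Counting Alarms.** We no longer condition on $\mathcal G_t$. Let $E_{\nu,I}$ be the event that $\nu$ raises an alarm in $I$ during the episode. For fixed $\nu$, the events $E_{\nu,I}\cap\{\xi_{\nu,I}=1\}$ are disjoint, because the episode does not continue past such a block. Thus (I) gives
$$\rho_j\sum_I\mathbb P(W=j,\,E_{\nu,I})\le\mathbb P(W=j).\tag{5}$$
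Conditioning on $\mathcal F_t^\nu$ at the first alarm shows that $\mathbb P(W=j,E_{\nu,I})\ge\theta_j\mathbb P(E_{\nu,I})$. It follows that
$$\mathbb P(\text{episode }i+1\text{ starts})\le\sum_{\nu,I}\rho_j\mathbb P(E_{\nu,I})\le\sum_\nu\frac{\mathbb P(W=j)}{\theta_j}\lesssim\frac{\mathbb E\varepsilon_W}{\varepsilon_i}.\tag{6}$$
Also by (5), the number $N$ of pieces that are ever exposed satisfies
$$\mathbb EN\le2^{i+1}(\bar\jmath+1)+\sum_\nu\frac{\mathbb P(W=j)}{\rho_j}\lesssim2^i+\frac{\mathbb E\varepsilon_W}{\varepsilon_i}.\tag{7}$$

**Summing the Information Terms.** Sums over $t$ now range over the rounds of the episode.

The label $Y_t$ depends only on the environment and on earlier rounds. So, given $\mathcal G_t$ and $Y_t$, the main learner's observation is drawn from $M^Y$. The conditional mutual information between $Y_t$ and the public data of round $t$ is therefore at least $h_t^0/Q$.

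Let $\mathcal Y$ consist of $W$ and the list of exposed pieces, with their actions and exposure times. Every $Y_t$ is a function of $\mathcal Y$, and $\mathcal Y$ has entropy $O(\Lambda(1+\mathbb EN))$. Data processing and the chain rule give $\mathbb E\sum_th_t^0\lesssim\Lambda(1+\mathbb EN)$. Using (7) and $d\Lambda/\varepsilon_i=2^{-i}T\varepsilon_i$, we get
$$\frac d{\varepsilon_i}\mathbb E\sum_th_t^0\lesssim T\varepsilon_i+T\,\mathbb E\varepsilon_W .\tag{8}$$

The same argument, with the filtration $(\mathcal F_t^\nu)_{t\in I}$, bounds $\mathbb E\sum_{t\in I}h_t^\nu$ by $Q$ times the entropy of $Z_{\nu,I}$. With $z_I=\mathbb P(Z_{\nu,I}\ne\bot)$, this entropy is at most
$$z_I\ln(e|\mathcal A|/z_I)\le z_I\Lambda+1/T.$$
There are at most $T$ blocks, and $\sum_Iz_I\le2^{j+1}\mathbb P(W=j)$. Since $d/\varepsilon_j\le T\varepsilon_i$, we get
$$\frac d{\varepsilon_j}\mathbb E\sum_th_t^\nu\lesssim T\varepsilon_j\,\mathbb P(W=j)+T\varepsilon_i .\tag{9}$$

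**Summing Over Episodes.** By (4), (8) and (9), episode $i$ satisfies
$$\mathbb E\sum_t\ell_t(a_t)\lesssim\mathbb E\sum_t\ell_t(u_t)+T\varepsilon_i+T\,\mathbb E\varepsilon_W .$$
Now average over the history before the episode. By (6), we have $\varepsilon_i\,\mathbb P(\text{episode }i\text{ starts})\lesssim\mathbb E\varepsilon_W$ for $i\ge1$. For $i=0$ this holds because $\varepsilon_0\le\varepsilon_W$. Summing over episodes shows that every finitely supported prior admits a strategy with
$$\mathbb E\Big[\sum_{t=1}^T\ell_t(a_t)-\Gamma\Big(\sum_{t=1}^T\ell_t(u_t)+T\varepsilon_W\Big)\Big]\le0,$$
where $\Gamma$ does not depend on the prior.

The learner has finitely many deterministic strategies. By the minimax theorem, one mixture of them satisfies this inequality for every environment. For infinitely many environments, this follows from the finite case by compactness of the simplex. Finally, $T\varepsilon_W\le\sqrt{2d\Lambda(S+1)T}$. ∎

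## 5 Minimax Rates for Dueling Bandits

For dueling bandits we can also describe the classes that are not trackable. Let $\mathcal C$ be a class of $K\times K$ preference matrices as in Section 2. Its *transitivity modulus* is
$$\omega(\varepsilon)=\sup\big\{\mathbb E\Delta(b):\ \mathbb E\Delta(a)\le\varepsilon,\ \ \mathbb E\delta(a,b)\le\varepsilon\big\}.$$
The supremum is over finitely supported laws of a matrix $P\in\mathcal C$ and two arms $a,b$. So $\omega$ measures how bad an arm can be if, on average, it holds its own against a nearly optimal arm. Mixing laws shows that $\omega$ is concave. It is also nonnegative and nondecreasing, so $\omega(\lambda\varepsilon)\le\lambda\omega(\varepsilon)$ for $\lambda\ge1$.

Call $\mathcal C$ *closed* if it contains the indifference matrix and is preserved by copying arms. The latter means that $(P(f(a),f(b)))_{a,b}\in\mathcal C$ whenever $P\in\mathcal C$ and $f:[K]\to[K]$ maps exactly one arm to the winner of $P$. The Condorcet, SST, STI and utility-based classes are closed, once the indifference matrix and ties among non-winners are allowed.

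**Theorem 5.1 (Minimax Regret).** *Let $\varepsilon(S)=\sqrt{K(S+1)/T}$ and $L=\log_2(2KT)$. There is an absolute constant $c$ such that the following hold.*

*(a) Suppose $\mathcal C$ is closed, $K\ge3$ and $K(S+1)\le T$. Then every algorithm has $\mathrm{DR}(T)\ge T\omega(\varepsilon(S))/(c\sqrt L)$ on some sequence with $\tilde S\le S$.*

*(b) For every $\mathcal C$ and $S$, some algorithm has $\mathrm{DR}(T)\le c\sqrt L\,T\omega(\varepsilon(S))$ whenever $\tilde S\le S$.*

*(c) For every $\mathcal C$, Algorithm 2 in Appendix B, which does not know $\tilde S$, has*
$$\mathrm{DR}(T)\le cL^5\,T\omega\big(\sqrt K\,\varepsilon(\tilde S)\big)\le cL^5\sqrt K\,T\omega(\varepsilon(\tilde S)).$$

*Proof Overview.* For (a), we symmetrize a nearly extremal law in the definition of $\omega$. This hides one safe arm among $K-1$ arms whose regret is of order $\omega$. For (b) and (c), we bound the margin by which the safe arm beats the played arms and apply the definition of $\omega$. In (c), the safe arm may itself lose heavily to suboptimal arms, so elimination needs a larger threshold. The same heavy losses increase $\omega$ by enough to pay for that threshold. Appendix B gives the full proof.

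In particular, a closed class with $K\ge3$ is trackable exactly when $\omega(\varepsilon)\le\varepsilon^{1-o(1)}$ as $\varepsilon\to0$.

**Remark 5.2 (The Two Known Regimes).** SST and STI together imply $\Delta(b)\le2\Delta(a)+\delta(a,b)$ [12], so $\omega(\varepsilon)\le3\varepsilon$. SST alone allows $\Delta(a)=\delta(a,b)=\varepsilon$ and $\Delta(b)=\frac12$. Then $\omega\equiv\frac12$, which is the obstruction found in [18].

**Remark 5.3 (No Ordering Is Needed).** Suppose the winner beats every other arm by the same margin $\gamma$, and all other margins are arbitrary in $[-\gamma,\gamma]$. The inequality of Remark 5.2 still holds, although the preferences may be cyclic. More generally, if $\omega(\varepsilon)=O(\varepsilon)$, then $\mathcal C$ is $(O(1),K\ln K)$-learnable (Appendix B.2). For $K\le T$, Theorem 3.1 then gives adaptive regret $T^{o(1)}\sqrt{K(\tilde S+1)T}$, without the extra factor $\sqrt K$.

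**Remark 5.4 (Every Exponent Occurs).** For $\alpha\in(0,1]$, let $\mathcal C_\alpha$ be the closed class of matrices with
$$\delta(b,a)\le\Delta(a)\quad\text{and}\quad\Delta(b)\le(\Delta(a)+|\delta(a,b)|)^\alpha\qquad\text{for all }a,b.$$
For a feasible law, the first condition gives $\mathbb E|\delta(a,b)|\le3\varepsilon$. Jensen's inequality then gives $\omega(\varepsilon)\le(4\varepsilon)^\alpha$. Taking $\Delta(a)=\delta(a,b)=\varepsilon$ and $\Delta(b)=\varepsilon^\alpha$ gives $\omega(\varepsilon)\ge\varepsilon^\alpha$ for small $\varepsilon$. So the minimax regret is $\tilde\Theta\big((K(\tilde S+1))^{\alpha/2}T^{1-\alpha/2}\big)$.

## 6 Discussion

Whether significant switches can be tracked is decided by a stationary problem: approximating the best action of a mixture. In dueling bandits, SST and STI are one way to make this problem solvable. The modulus $\omega$ gives the price of departing from them.

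**Future Work.** The algorithm of Theorem 3.1 comes from the minimax theorem, and we do not claim that it is efficient. Its overhead is $\exp(\tilde O(\log^{4/5}T))$ for polylogarithmic $\kappa$, while our lower bound is $\exp(\Omega(\sqrt{\log T}))$. For nonlinear $\omega$, our adaptive upper bound and our lower bound differ by up to $\sqrt K$. Both of our adaptive algorithms also need to know the class.

## A Missing Details from Sections 3 and 4

We use one sampling fact twice. Let $\hat M$ be the average of $k^D$ independent copies of a random model $M$. Hoeffding's maximal inequality gives, for $\varepsilon\ge\sqrt{d/T}$,
$$V(\mathbb EM)\le\mathbb EV(\hat M)+\sqrt{\ln|\mathcal A|/(2k^D)}\le\mathbb EV(\hat M)+\varepsilon .\tag{10}$$

### A.1 Proof of Lemma 4.1

We first treat models that are hard to distinguish from $C$.

**Lemma A.1.** *For $C\in\mathcal M$ and $\varepsilon\ge\sqrt{d/T}$, there are $p,q$ such that $\ell_C(p)\le\kappa(V(C)+\varepsilon)$, and $\ell_M(q)\le\beta_0(V(M)+\varepsilon)$ for all $M$ in*
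$$\mathcal N=\{M\in\mathcal M:H_p(C,M)\le\varepsilon^2/(64kd)\}.$$

*Proof.* The claim is trivial for $\varepsilon\ge1$. Otherwise, run the stationary algorithm for $n=\lceil d/\varepsilon^2\rceil\le\min\{T,2d/\varepsilon^2\}$ rounds. Let $\hat p$ be its empirical action distribution, and put $p=\mathbb E_C\hat p$. The first bound holds by learnability.

*Change of measure.* Fix $M\in\mathcal N$. Under $C$, put
$$X_t=\sqrt{\Phi_M(o_t\mid a_t)/\Phi_C(o_t\mid a_t)},\qquad R_t=X_1\cdots X_t,\qquad R_0=1.$$
Given the past and $a_t$, we have $\mathbb EX_t=1-H_{a_t}(C,M)$ and $\mathbb EX_t^2\le1$. So the conditional expected increment of $(R_t-1)^2$ is at most $2R_{t-1}H_{a_t}(C,M)$.

Stop when $R_t$ first leaves $[\frac12,2]$. The stopped value of $(R_t-1)^2$ has expectation at most $4nH_p(C,M)$. By Markov's inequality, the probability of leaving is at most $16nH_p(C,M)\le1/(2k)$.

*Averaging $k$ models.* Take $M^1,\dots,M^k\in\mathcal N$. Let $F$ be the event that none of their $k$ processes leaves $[\frac12,2]$. Then $\mathbb P_C(F)\ge\frac12$, and $\mathbb P_C\le4\mathbb P_{M^r}$ on $F$ for each $r$. Hence $q'=\mathbb E_C[\hat p\mid F]$ satisfies $\ell_{M^r}(q')\le8\kappa(V(M^r)+\varepsilon)$ for each $r$. It follows that
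$$V\Big(\frac1k\sum_rM^r\Big)+\varepsilon\le9\kappa\cdot\frac1k\sum_r\big(V(M^r)+\varepsilon\big).$$

*All of $\mathcal N$.* The set $\mathcal N$ is convex, so we can iterate this inequality $D$ times. With (10), every random model $M$ in $\mathcal N$ satisfies
$$\min_a\mathbb E\,\ell_M(a)=V(\mathbb EM)\le\beta_0(\mathbb EV(M)+\varepsilon).$$
The minimax theorem for the payoff $\ell_M(a)-\beta_0V(M)$ now gives $q$. ∎

We remove the restriction to $\mathcal N$ by moving $M$ towards $C$. Put
$$\eta=\max\{\varepsilon,V(C)/(2\beta_0)\},\qquad\eta_r=k^{D-r}\eta\quad(0\le r\le D).$$
Note that $\eta_0\ge1$. Let $(p_r,q_r)$ be given by Lemma A.1 at accuracy $\eta_r$. Set $q=q_D$, and let $p$ be the mixture of the $p_r$ with weights proportional to $\eta/\eta_r$. The weight of $p_r$ lies between $\eta/(2\eta_r)$ and $\eta/\eta_r$. Therefore
$$\ell_C(p)\le\kappa\big(V(C)+(D+1)\eta\big)\lesssim V(C)+\varepsilon .$$

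Fix $M$. Put $z=128kdH_p(C,M)/\eta$ and $\lambda_r=\min\{1,\eta_r/z\}$. By convexity, the model $M^r=(1-\lambda_r)C+\lambda_rM$ satisfies
$$H_{p_r}(C,M^r)\le\lambda_r\frac{2\eta_r}\eta H_p(C,M)\le\frac{\eta_r^2}{64kd}.$$
So Lemma A.1 applies to $M^r$ and $q_r$.

If $z\le\eta$, then $M^D=M$ and
$$\ell_M(q)\le\beta_0(V(M)+\eta)\le\beta V(M)+\tfrac12V(C)+\beta_0\varepsilon.$$
If $z>\eta_0$, then $\ell_M(q)\le1\le z\lesssim dH_p(C,M)/\varepsilon$.

Otherwise, let $r_0<D$ be the last index with $\eta_{r_0}\ge z$. Then $M^{r_0}=M$ and $\ell_M(q_{r_0})\le\beta_0(V(M)+kz)$. For $r>r_0$, bound $V(M^r)$ by the loss of $q_{r-1}$ to get
$$\lambda_r\ell_M(q_r)\le\ell_{M^r}(q_r)\le\beta_0\big(\lambda_r\ell_M(q_{r-1})+\ell_C(q_{r-1})+\eta_r\big).$$
Here $\ell_C(q_{r-1})\le\beta_0(V(C)+k\eta_r)\lesssim\eta_r$, and $\eta_r/\lambda_r=z$. Thus
$$\ell_M(q_r)\le\beta_0\ell_M(q_{r-1})+\Gamma z.$$
After at most $D$ steps we obtain $\ell_M(q)\le\beta V(M)+\Gamma z$, and again $z\lesssim dH_p(C,M)/\varepsilon$. ∎

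### A.2 Proof of Lemma 4.2

We drop the subscript $\varepsilon$. The idea is to move from $A$ to $\bar A$ by hiding $A$ in a growing list of independent copies.

**The Exploration Rule.** Let $(A_n,A_n')$, for $n\le k^D$, be independent copies of $(A,A')$. Let $F_r$ and $F_r'$ be the averages of the first $k^r$ copies of $A$ and of $A'$. For $r<D$, let $B_r$ be the average of the next $(k-1)k^r$ copies of $A$.

Put $s_0=0$, and $s_l=(1-1/k)k^{l-D}$ for $1\le l\le D$. For $0\le r<D$ and $0\le l\le D$, define
$$C_{r,l}=(1-s_l)F_r+s_lB_r,\qquad M_{r,l}=(1-s_l)F_r'+s_lB_r .$$
Then $C_{r,0}=F_r$ and $C_{r,D}=F_{r+1}$.

Write $C_{r,l}=\sum_nw_nA_n$, with deterministic weights $w_n$. Given $A$, the rule $\pi_{r,l}$ draws an index $n\sim w$ and sets $A_n=A$. It samples the other copies independently and plays from $p(C_{r,l})$. By linearity, Lemma 4.1 and concavity of $V$,
$$\mathbb E\,\ell_A(\pi_{r,l}(A))=\mathbb E\,\ell_{C_{r,l}}(p(C_{r,l}))\lesssim V(\bar A)+\varepsilon .$$
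By joint convexity of $H$,
$$\mathbb EH_{\pi_{r,l}(A)}(A,A')=\mathbb E\sum_nw_nH_{p(C_{r,l})}(A_n,A_n')\ge\mathbb EH_{p(C_{r,l})}(C_{r,l},M_{r,l}).$$
Let $\pi$ be the uniform mixture of these $D(D+1)$ rules and the constant rule $p(\bar A)$. It depends only on the law of $A$ and has the claimed cost.

**Following the Path.** Put
$$\mathcal R=V(\bar A)+\varepsilon+\frac d\varepsilon\mathbb EH_{\pi(A)}(A,A'),\qquad q_{r,l}=q(C_{r,l}),\qquad f_{r,l}=\mathbb E\,\ell_{F_r'}(q_{r,l}).$$
Lemma 4.1 and the preceding bound on $H$ give
$$\mathbb E\,\ell_{M_{r,l}}(q_{r,l})\le\beta\,\mathbb EV(M_{r,l})+\Gamma\mathcal R,\qquad\mathbb E\,\ell_{C_{r,l}}(q_{r,l})\lesssim\mathcal R.\tag{11}$$
In particular, $f_{0,0}\le\beta\,\mathbb EV(A')+\Gamma\mathcal R$. For $l\ge1$, bound $V(M_{r,l})$ by the loss of $q_{r,l-1}$. This gives
$$(1-s_l)f_{r,l}\le\beta(1-s_l)f_{r,l-1}+\beta s_l\,\mathbb E\,\ell_{B_r}(q_{r,l-1})+\Gamma\mathcal R .$$

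The middle term is $\lesssim\mathcal R$. For $l=1$, this holds because $s_1\le k^{1-D}\le k\varepsilon$. For $l\ge2$, it follows from $s_l\ell_{B_r}\le k\,\ell_{C_{r,l-1}}$ and the second bound in (11). Since $1-s_l\ge1/k$, we conclude that
$$f_{r,l}\le\beta f_{r,l-1}+\Gamma\mathcal R.$$

By exchangeability, $f_{r,D}=\mathbb E\,\ell_{F'_{r+1}}(q(F_{r+1}))$, which equals $f_{r+1,0}$ when $r+1<D$. The recursion thus has $D^2$ steps, and only the factor $\beta$ compounds. As $\beta^{D^2+1}=(2\kappa)^{O(D^4)}$, inequality (10) gives
$$V(\mathbb EA')\le\mathbb EV(F_D')+\varepsilon\le f_{D-1,D}+\varepsilon\lesssim\mathbb EV(A')+\mathcal R .$$
Finally, apply Lemma 4.1 with $C=\bar A$ and $M=\mathbb EA'$. Its information term satisfies
$$H_{p(\bar A)}(\bar A,\mathbb EA')\le\mathbb EH_{p(\bar A)}(A,A')\lesssim\mathbb EH_{\pi(A)}(A,A').\qquad∎$$

### A.3 Proof of Theorem 3.2

For a sequence $X_t\in[0,1]$, call an interval $J$ *heavy* if $|J|\ge2$ and $\sum_{t\in J}X_t\ge\sqrt{K|J|/2}$. An action is safe on any interval in which its losses have no heavy subinterval.

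**Lemma A.2.** *Let $X_1,\dots,X_n$ be i.i.d. with mean $v$. The largest number $N$ of disjoint heavy intervals satisfies $\mathbb EN\le72nv^2\log_2(n)/K$.*

*Proof.* Fix $m\in\{2,4,\dots\}$ with $m\le n$, and consider intervals with $m\le|J|<2m$. Cut time into cells of length $m$. Disjoint intervals of this kind start in distinct cells, and at most $n/m$ cells are possible.

If a heavy one starts in a given cell, then the sum over that cell and the next two is at least $r=\sqrt{Km/2}\ge\sqrt2$. On those rounds, $\sum_{s\ne t}X_sX_t\ge r^2-r\ge r^2/4$. The left side has expectation at most $9m^2v^2$, so this event has probability at most $72mv^2/K$. Now sum over cells and over $m$. ∎

**Necessity.** Given $M\in\mathcal M$, draw $M_1,\dots,M_n$ i.i.d. from a law on $\mathcal C$ with mean $M$. The observations and expected losses of any algorithm are then those of the stationary model $M$.

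Apply Lemma A.2 to the losses of an optimal action of $M$. Select disjoint heavy intervals greedily by right endpoint, and cut just before and just after each selected right endpoint. No resulting part contains a heavy interval, so $\tilde S\le2N$. By Jensen's inequality, a tracking algorithm has average loss at most
$$cn^\eta\sqrt{(2\,\mathbb EN+1)/n}\le cn^\eta\Big(12V(M)\sqrt{\log_2n}+n^{-1/2}\Big).$$
Since $\eta$ is arbitrary, the logarithm can be absorbed.

**Sufficiency.** For every $\eta'>0$, the class is $(c'T^{\eta'},1)$-learnable for some constant $c'$. Given $\eta$, first fix $D$ with $c/D\le\eta/3$, and then $\eta'$ with $cD^4\eta'\le\eta/3$. Apply Theorem 3.1 to the safe actions and use (1). ∎

### A.4 Proof of Proposition 3.3

In this subsection, let $D\ge2$, $k=2^D$ and $T=k^{2D+1}$. The actions are $0,\dots,D$. Put
$$e_i=k^{-i-1},\qquad r_i=2^i/k,\qquad\lambda_i=e_i/r_i\quad(i\ge0),\qquad\lambda_{-1}=1.$$
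Model $M^0$ has losses $(e_0,\dots,e_{D-1},0)$ and never emits a signal. Model $M^1$ has losses $(0,r_1,\dots,r_D)$. Under $M^1$, action $i$ emits a signal with probability $\ell_{M^0}(i)/k$.

**Learnability.** Let $b=\lceil2\ln T\rceil$. Play $i=0,\dots,D-1$ in order, each for $N_i=bk/(e_i\lambda_{i-1})\le b/e_i^2$ rounds, and then play $D$. After a signal, keep the current action forever.

Consider the mixture with weight $\lambda$ on $M^1$. If $\lambda\ge\frac12$, then action $0$ is optimal. It is abandoned with probability at most $e^{-b/2}\le1/T$.

Otherwise, let $j$ be the largest index in $\{1,\dots,D\}$ with $\lambda\le\lambda_{j-1}$. Actions $i<j$ have loss at least $e_{j-1}/2\ge\lambda r_j/4$, and the others at least $\lambda r_j$. So $V\ge\lambda r_j/4$.

The algorithm moves beyond action $j+1$ with probability at most $e^{-b}$. Apart from this event, its loss has three parts.

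- The component $M^1$ contributes at most $2\lambda r_j$ per round.
- During scheduled rounds, $M^0$ contributes at most $\sum_i\min\{n,N_i\}e_i\le D\sqrt{bn}$ in total.
- The algorithm stops at $i$ with probability at most $b\lambda/\lambda_{i-1}$. After stopping, $M^0$ thus contributes at most $\sum_{i\le j+1}b\lambda r_i\le4b\lambda r_j$ per round in expectation.

Since $D\le\sqrt{\log_2T}$, the class is $(O(\log T),1)$-learnable.

**Lower Bound.** Let $w=k^{D+1}=\sqrt{kT}$. Suppose that the regret on the constant sequence $M^0$ is at most $w/8$. Then one of the $k^D$ consecutive windows of length $w$ has expected regret at most $k/8$. In that window, actions other than $D$ are played at most $w/8$ times in expectation.

Replace $M^0$ by $M^1$ on this window, and couple the two runs until the first signal. A signal occurs with probability at most $1/8$. So action $D$, whose loss is now $1$, is played at least $3w/4$ times in expectation. In either case the regret is at least $w/8$. Finally, $\sqrt k\ge2^{\sqrt{\log_2T}/4}$. ∎

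### A.5 Proof of Corollary 3.4

Fix a model, a context, and the arms in all slots but one. Let $w(a)$ be the probability that the remaining slot wins with arm $a$, and let $\Delta(a)$ be the utility gap of $a$. The derivative of $w$ in the slot's utility is $w(1-w)\in[1/(2e^2m),\,e/m]$. By the mean value theorem,
$$\Delta(b)\le2e^3\Delta(a)+2e^2m\,(w(a)-w(b))\qquad\text{for all arms }a,b.$$
This inequality is linear, so it survives averaging over contexts and models.

Let each slot run EXP4 without mixing, with reward $1$ when that slot wins. Its expected regret to any fixed policy is at most $\sqrt{2nK\ln|\Pi|}$, also when rewards depend on past play [5, Section 4.2]. Comparing with the best policy of the mixture shows that the class is $(2e^3,m^2K\ln|\Pi|)$-learnable. Now apply Theorem 3.1 with $\mathcal A=\Pi^m$, and use (1). ∎

## B Missing Details from Section 5

Here $u_t$ denotes the safe arm of the current phase, and $(a_t,b_t)$ is the pair played. If the safe action is a pair of distinct arms, then each of them is safe with twice the threshold. We use either one as $u_t$. In all cases,
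$$\sum_{t\in J}\Delta_t(u_t)\le2\sqrt{K|J|}\quad\text{for every interval }J\text{ inside a phase}.\tag{12}$$

### B.1 Proof of Theorem 5.1(a)

Let $n=\lfloor T/(S+1)\rfloor\ge K$ and $\varepsilon=\frac1{24}\sqrt{K/(n\log_2T)}$. Take a law of $(P,a,b)$ that is feasible for $\omega(\varepsilon)$ and has $\mathbb E\Delta(b)\ge\omega(\varepsilon)/2$.

We may assume that $\mathbb E\delta(a,b)\in[0,\varepsilon]$. If this mean is negative, replace $a$ by the winner with a probability that raises it to zero. This keeps $\mathbb E\Delta(b)$ and does not increase $\mathbb E\Delta(a)$.

**Hiding a Safe Arm.** Put $r=(K-2)/(K-1)$. For a special arm $i$, draw $(P,a,b)$ and form a matrix of $\mathcal C$ as follows.

- If $P$ is the indifference matrix or $b$ is its winner, use the indifference matrix.
- If neither $a$ nor $b$ is the winner, arm $i$ copies $a$. A uniformly chosen other arm copies the winner, and the remaining arms copy $b$.
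- If only $a$ is the winner, then with probability $r$ arm $i$ copies $a$ and all other arms copy $b$. Otherwise use the indifference matrix.

Arm $i$ has mean regret at most $\varepsilon$. Every other arm has mean regret $r\,\mathbb E\Delta(b)\ge\omega(\varepsilon)/4$. By symmetry, the other arms tie with each other on average. The mean margin of $i$ over each of them is
$$\gamma=\mathbb E\big[\big(r\,\delta(a,b)-(1-r)\Delta(a)\big)\mathbf 1\{b\ne a^*\}\big].$$
Since $\delta(a,a^*)=-\Delta(a)$, we have $|\gamma|\le2\varepsilon\le\frac1{12}$.

**One Block.** Choose $i$ uniformly and draw $n$ such matrices independently. Let $F$ be the fraction of the learner's $2n$ selections that equal $i$.

Compare with the environment in which all duels are fair. Only duels involving $i$ differ, and each contributes KL divergence at most $4\gamma^2$. In the fair environment, the expected number of such duels is at most $2n/K$, on average over $i$. Pinsker's and Jensen's inequalities give
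$$\mathbb EF\le1/K+2|\gamma|\sqrt{n/K}\le\tfrac12 .$$

Now truncate the block. After the first round that completes a heavy interval for arm $i$, use only the indifference matrix. By Lemma A.2, this happens with probability at most $\frac18$.

Arm $i$ is safe on the truncated block. Indeed, an interval that ends before the truncation round is not heavy. On any other interval $J$ with $|J|\ge2$, the regret of $i$ is at most
$$\sqrt{K(|J|-1)/2}+\tfrac12<\sqrt{K(|J|-1)},$$
where we use $K\ge3$.

Whether truncation occurred before round $t$ is independent of the matrix drawn in round $t$. So the expected regret of the block is at least $(1-\frac12-\frac18)\,n\,\omega(\varepsilon)/4$.

**Concatenation.** Use $S+1$ independent blocks, and fill the remaining rounds with the indifference matrix. Every realization has $\tilde S\le S$. The expected regret is at least $\frac3{64}T\omega(\varepsilon)$. By concavity, $\omega(\varepsilon)\ge\omega(\varepsilon(S))/(24\sqrt L)$. ∎

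### B.2 Proof of Theorem 5.1(b)

EXP3.S, tuned to $S$, has expected regret $O(\sqrt{K(S+1)TL})$ to any fixed arm sequence with at most $S$ switches [3, Section 8]. Its proof needs only conditionally unbiased reward estimates, so the rewards may depend on past play.

Let two independent copies choose $a_t$ and $b_t$, each rewarded when its arm wins. Add their regret bounds against $u_t$. The terms $\delta_t(a_t,b_t)$ and $\delta_t(b_t,a_t)$ cancel, which leaves
$$\mathbb E\sum_t\frac{\delta_t(u_t,a_t)+\delta_t(u_t,b_t)}2=O\big(\sqrt L\,T\varepsilon(S)\big).$$

Define the *play law* of $(P,a,b)$ as follows. Pick $t$ uniformly, take $P=P_t$ and $a=u_t$, and let $b$ be one of the two played arms at random. Then $\mathbb E\Delta(b)=\mathrm{DR}(T)/T$. Moreover, $\mathbb E\Delta(a)\le2\varepsilon(S)$ by (12), and $\mathbb E\delta(a,b)=O(\sqrt L\,\varepsilon(S))$. The definition and concavity of $\omega$ give the claim. ∎

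The same argument applies to a stationary mixture, with EXP3 and the mixture's best arm. It gives average loss at most $\omega\big(V(M)+O(\sqrt{K\ln K/n})\big)$. This proves the learnability claim in Remark 5.3.

### B.3 Proof of Theorem 5.1(c)

The algorithm follows the elimination and replay scheme of [20, 12], with a threshold and a schedule adapted to the class. Define
$$\chi(\varepsilon)=\sup\{\mathbb E\delta(b,a):\mathbb E\Delta(a)\le2\varepsilon\},\qquad g(m)=m\,\chi\big(\sqrt{K/m}\big)+K\sqrt m,$$
where the supremum is over finitely supported laws of $(P,a,b)$.

The function $\chi$ is nonnegative, nondecreasing and concave. Hence $g$ is concave, $g(m)/m$ is nonincreasing, and $g(m)/\sqrt m$ is nondecreasing. It follows that $\Psi(x,z)=x\,g(z/x)$ is homogeneous, superadditive, and nondecreasing in both arguments.

Suppose that both arms are drawn independently and uniformly from a set $\mathcal B_t$, and that $o_t$ indicates a win of the first. Put
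$$\hat\delta_t(a',a)=|\mathcal B_t|^2\,\mathbf 1\{(a_t,b_t)=(a',a)\}\,(o_t-\tfrac12).$$
Arm $a$ is *beaten on* an interval $J$ if $|J|\ge K^2$ and $\sum_{t\in J}\hat\delta_t(a',a)>(c_0+1)Lg(|J|)$ for some $a'$. The constant $c_0$ is fixed below.

> **Algorithm 2.** Start with $n=1$ and repeat the following episode.
>
> 1. The *nominal interval* consists of the next $n$ rounds. *Open* each of its dyadic blocks of length $m$ independently with probability $\rho_m=\frac{g(n)/n}{g(m)/m}$. The whole interval is always open.
> 2. For a block $I$, let $\mathcal B_t^I$ be the set of arms not beaten on any subinterval of $I$ that ends before $t$.
> 3. If this set is empty for the whole interval, start a new episode with $n=1$.
> 4. Otherwise, draw both arms uniformly from $\mathcal B_t=\mathcal B_t^I$, where $I$ is the smallest open block containing $t$.
> 5. After $n$ rounds, start a new episode with $n$ doubled.

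Note that $\mathcal B_t^I\subseteq\mathcal B_t$ for every open block $I$ containing $t$.

**Concentration.** The estimate $\hat\delta_t(a',a)$ has conditional mean $\delta_t(a',a)\mathbf 1\{a,a'\in\mathcal B_t\}$. Its absolute value and its conditional variance are at most $K^2$. Freedman's inequality and a union bound give an absolute constant $c_0$ and an event $\mathcal E$ of probability at least $1-T^{-2}$. On $\mathcal E$, every sum of these estimates over an interval with $|J|\ge K^2$ is within $c_0LK\sqrt{|J|}$ of the sum of their conditional means.

Put $X_t=\max_b\delta_t(b,u_t)\ge0$. By (12) and the definition of $\chi$, every interval $J$ inside a phase satisfies
$$\sum_{t\in J}X_t\le|J|\,\chi\big(\sqrt{K/|J|}\big)\le g(|J|).$$
So on $\mathcal E$, the safe arm is never beaten inside its phase. In particular, an episode that ends in Step 3 contains a phase boundary.

Let $y_t(a)=\delta_t(u_t,a)+X_t\in[0,1]$ and $y(J,a)=\sum_{t\in J}y_t(a)$. With $c_1=2c_0+2$, the following holds on $\mathcal E$.

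> **(∗)** Let $J$ be a played initial segment of an open block, and suppose that $J$ lies in one phase. If $a$ is not beaten on any subinterval of $J$, then $y(J,a)\le c_1Lg(|J|)$.

If $|J|<K^2$, this holds because $|J|\le g(|J|)$. Otherwise, both $a$ and $u_t$ lie in $\mathcal B_t$ throughout $J$, and the claim follows from concentration.

**Regret of an Open Block.** Condition on the history before an episode. For an open block $I$ of length $m$, let $J(I,a)$ be its longest played initial segment with no subinterval on which $a$ is beaten. Put $Y(I)=1+\max_ay(J(I,a),a)$.

The sets $\mathcal B_t^I$ shrink over time. While the $r$-th longest surviving arm is present, they have at least $r$ elements. So the rounds in which $I$ is the smallest open block contribute at most
$$\sum_{r\le K}Y(I)/r\le L\,Y(I)$$
to the sum $\sum_t|\mathcal B_t|^{-1}\sum_{a\in\mathcal B_t}y_t(a)$.

If $I$ contains no phase boundary, (∗) gives $Y(I)=O(Lg(m))$.

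For general $I$, call a block $B$ *bad* for $a$ if it lies in one phase and $y(B,a)>c_1Lg(|B|)$. This does not depend on which blocks are open. By (∗), no bad block inside $J(I,a)$ is open. For a fixed interval and arm, the probability that none of its bad blocks is open is at most $\exp(-\sum_B\rho_{|B|})$. A union bound shows that, outside an event of probability $T^{-3}$,
$$\sum_{\text{bad }B\subseteq J(I,a)}\rho_{|B|}\le5L\qquad\text{for all open }I\text{ and all }a.$$
The ratio $g(m)/\rho_m$ is nondecreasing in $m$. So these bad blocks satisfy $\sum_Bg(|B|)\le5Lg(m)/\rho_m$.

Split the intersection of $J(I,a)$ with each phase into maximal dyadic blocks. There are at most two of each length, so their $g$-values sum to $O(g(|I\cap\text{phase}|))$. Then keep halving bad blocks until none is left, which is possible because single rounds are never bad. Every final block is an initial block or a half of a bad block. Hence
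$$Y(I)=O\Big(L\sum_{\text{phases meeting }I}g(|I\cap\text{phase}|)+L^2g(m)/\rho_m\Big).\tag{13}$$

**Regret of an Episode.** Suppose that the nominal interval contains $s$ phase boundaries. Fix $m$, and weight each bound on $Y(I)$ by the probability $\rho_m$ that $I$ is open.

Blocks without a boundary contribute $O((n/m)\rho_mLg(m))=O(Lg(n))$. There are at most $s$ other blocks. They have total length at most $n$, and the boundaries cut them into at most $2s$ parts. By (13) and superadditivity, they contribute $O(L^2\Psi(s+1,n))$.

Summing over $m$ and restoring the harmonic factor $L$ gives $O(L^4\Psi(s+1,n))$ for the episode.

**Summing Over Episodes.** On $\mathcal E$ there are at most $(\tilde S+1)L$ episodes, and there are never more than $T$. An episode with $n\ge2$ follows a completed episode of length $n/2$. So the nominal lengths sum to at most $3T$, and each boundary lies in at most two nominal intervals of any given length.

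By superadditivity, the episode bounds have expected sum $O(L^5\Psi(\tilde S+1,T))$. The exceptional events add $O(1)$. Write $\varepsilon=\varepsilon(\tilde S)$. Since $\delta_t(u_t,a)\le y_t(a)$, the play law of Appendix B.2 satisfies
$$\mathbb E\Delta(a)\le2\varepsilon,\qquad\mathbb E\delta(a,b)\le\lambda\big(\chi(\varepsilon)+\sqrt K\varepsilon\big)\qquad\text{for some }\lambda=O(L^5).$$

**Cancelling the Threshold.** By the definition of $\chi$, there is a second law with $\mathbb E\Delta(a)\le2\varepsilon$ and $\mathbb E\delta(a,b)\le\varepsilon-\chi(\varepsilon)$. Mix the play law and this law with weights $1/(1+\lambda)$ and $\lambda/(1+\lambda)$. The terms $\chi(\varepsilon)$ cancel, so the mixture is feasible for $\omega(2\sqrt K\varepsilon)$. As $\Delta\ge0$,
$$\frac{\mathrm{DR}(T)}{(1+\lambda)T}\le\omega\big(2\sqrt K\varepsilon\big)\le2\,\omega\big(\sqrt K\varepsilon\big).\qquad∎$$
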